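\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\cO}{{\mathcal O}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{\Large Null controllability of a fluid-structure interaction in a box by a force on the plate alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a three-dimensional Stokes flow, with no-slip conditions, in a rectangular box whose lid is an undamped clamped plate. We show that a force distributed over the plate brings every finite energy state to rest in an arbitrarily short time, with or without rotational inertia. No control acts on the fluid. For small and sufficiently regular data, the same holds for the Navier-Stokes equations in the moving domain. The main step is to prove that the Stokes system in a rigid box is null controllable by the normal velocity on any open patch of the boundary. This rests on an identity which carries the wall pressure around a right-angled edge, and on a stability estimate for that identity. We also verify, in the box, the Fattorini-Hautus condition for the point and boundary control scenarios proposed by Avalos and Bucci.
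\end{abstract}

\section*{Introduction}

This work concerns the controllability of the partial differential equation (PDE) system \eqref{model} below, in which a Stokes flow in a cavity $\cO\subset\mathbb R^3$ interacts with a plate occupying a flat portion $\Omega$ of the wall. The model is a linearization of the one in \cite{CDEG}. Its free dynamics decay exponentially when the rotational inertia parameter $\rho$ vanishes \cite{CR,AB1}, and at a rational rate, for smooth data, when $\rho>0$ \cite{AB2}.

Avalos and Bucci \cite{AB1} study stability as a preliminary to control, and they propose two actuators: point forces on the plate, and a normal velocity on part of the rigid wall. In both cases the fluid is driven only through the \emph{normal} component of its boundary velocity. The question behind both is therefore whether a viscous flow can be recovered from its \emph{wall pressure alone}. In a cavity of revolution it cannot, since swirling flows exert no pressure.

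We answer this question quantitatively when $\cO$ is a rectangular box, the cavity pictured in \cite{AB1}. Our main result (Theorem~\ref{t:main}) is that the coupled system is then null controllable in any time, for every $\rho\ge0$, by a force distributed over the plate. A local version holds for the nonlinear moving boundary problem (Theorem~\ref{t:nonlinear}). Both follow from the null controllability of the Stokes system in a rigid box by the normal velocity on an arbitrarily small patch (Theorem~\ref{t:patch}).

\medskip
The problem of controlling a Stokes flow through an elastic wall goes back to Lions and Zuazua \cite{LZ}. They proved \emph{approximate} controllability for generic analytic domains, and its failure in a ball. Osses and Puel \cite{OP} found that a corner enforces the relevant unique continuation property, and deduced approximate controllability in two dimensions. The idea of exploiting a corner is theirs. Raymond \cite{Ray} stabilized a two-dimensional fluid at any rate by a force on a damped beam. Null controllability by a normal velocity was obtained in \cite{CMR} for a two-dimensional periodic channel, by separation of variables and apart from an uncontrollable zero mode.

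The null controllability results for fluid-beam systems and their simplified versions in \cite{BT1,BT2,BDZ} use a damped or diffusive structure and a control inside the fluid. For the undamped model, null controllability is raised as a problem at the end of \cite{AMM}. Finally, the recent preprints \cite{NS1,NS2} control the Navier-Stokes equations in a fixed domain by one scalar boundary control. In \cite[Section 15]{NS1} the missing directions are produced by the convective term, the linear statement being false in a disc. Our result holds already for the linear system. We know of no earlier null controllability result for a three-dimensional no-slip fluid-plate system controlled through the plate only.

\medskip
The proof has three ingredients. First, the box is locally invariant under dilations about each boundary point. Hence the pressure on a face extends holomorphically around the edges of that face. Second, the pressure on an adjacent face is, up to a Volterra correction, the mean of this extension over an imaginary segment. A Mellin transform estimate then transfers smallness of the pressure from one face to the next. Third, if the pressure is negligible, each velocity component solves a scalar equation with zero Cauchy data on a face, and a one-dimensional inequality applies. We conclude by the method of Lebeau and Robbiano \cite{LR}, which was applied to the Stokes system with interior control in \cite{CL}. For the use of analyticity in observability estimates, see \cite{EMZ}.

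\section{The PDE model, statement of the main results}

Throughout,
\[
\cO=(0,a_1)\times(0,a_2)\times(-a_3,0),\qquad a_1,a_2,a_3>0 .
\]
The top face is $\Omega$, the rest of the boundary is $S$, and $\nu$ is the outward normal. Faces and edges are understood to be relatively open. With $\rho\ge0$ and $P_\rho=I-\rho\Delta$, the controlled model is
\begin{equation}\label{model}
\begin{cases}
u_t-\Delta u+\nabla p=0,\quad \dive u=0 &\text{in }\cO\times(0,T),\\
u=0\ \text{ on }S,\qquad u=w_te_3\ \text{ on }\Omega,\\
P_\rho w_{tt}+\Delta^2w=p|_\Omega+F &\text{in }\Omega\times(0,T),\\
w=\partial w/\partial n=0&\text{on }\partial\Omega .
\end{cases}
\end{equation}
Let $V_0=L^2(\Omega)$, and $V_\rho=H^1_0(\Omega)$ for $\rho>0$, with inner product $(w,\zeta)_\rho=(w,\zeta)+\rho(\nabla w,\nabla\zeta)$. The energy space $\mathbf H_\rho$ consists of those $[u_0,w_0,w_1]\in \mathbf L^2(\cO)\times H^2_0(\Omega)\times V_\rho$ for which
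\[
\dive u_0=0,\qquad u_0\cdot\nu=\mathbf 1_\Omega w_1\ \text{ on }\partial\cO,\qquad \textstyle\int_\Omega w_0=0 .
\]
For data in $\mathbf H_\rho$ and $F\in L^2(0,T;V_\rho')$ there is a unique weak solution, with $[u,w,w_t]\in C([0,T];\mathbf H_\rho)$ and $u\in L^2(0,T;\mathbf H^1(\cO))$. See \cite{CR,AC,AMM}; the variational theory does not require a smooth boundary. A weak solution satisfies the boundary conditions for $u$, and
\begin{equation}\label{weak}
\frac{d}{dt}\big[(u,\phi)+(w_t,\zeta)_\rho\big]+(\nabla u,\nabla\phi)+(\Delta w,\Delta\zeta)=\langle F,\zeta\rangle
\end{equation}
whenever $\zeta\in H_0^2(\Omega)$ and $\phi\in\mathbf H^1(\cO)$ is solenoidal with trace $\mathbf 1_\Omega\zeta e_3$.

\begin{theorem}[\textbf{Null controllability from the plate}]\label{t:main}
Let $\cO$ be a box, $\rho\ge0$ and $T>0$. For every $[u_0,w_0,w_1]\in\mathbf H_\rho$ there is $F\in L^2(0,T;V_\rho')$ such that the solution of \eqref{model} satisfies $[u(T),w(T),w_t(T)]=0$. There are $C,\kappa>0$ such that, for $T\le1$,
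\[
\|F\|_{L^2(0,T;V_\rho')}\le C\exp(CT^{-\kappa})\,\|[u_0,w_0,w_1]\|_{\mathbf H_\rho}.
\]
\end{theorem}

In the nonlinear model the fluid fills $\cO(w)=\{(x',x_3):x'\in\Omega,\ -a_3<x_3<w(x')\}$, the plate is again clamped, and
\begin{equation}\label{nonlinear}
\begin{cases}
u_t+(u\cdot\nabla)u-\Delta u+\nabla p=0,\quad\dive u=0\quad\text{in }\cO(w(t)),\\
u=0\ \text{ on }S,\qquad u=w_te_3\ \text{ on }\{x_3=w\},\\
P_\rho w_{tt}+\Delta^2w=e_3\cdot(pI-\nabla u-\nabla u^{\top})|_{x_3=w}\,(-\nabla w,1)^\top+F .
\end{cases}
\end{equation}
We call a solution \emph{strong} if $w\in C^2([0,T];H^4\cap H^2_0(\Omega))$, $w>-a_3$, and, after vertical rescaling of $\cO(w(t))$ to $\cO$, we have $u\in L^2(0,T;\mathbf H^2)\cap H^1(0,T;\mathbf L^2)$ and $p\in L^2(0,T;H^1)$.

\begin{theorem}[\textbf{The moving boundary problem}]\label{t:nonlinear}
Let $\cO$ be a box, $\rho\ge0$ and $T>0$. There is $\delta>0$ with the following property. Let $w_0,w_1\in H^4\cap H_0^2(\Omega)$ have mean zero. Let $u_0\in\mathbf H^1(\cO(w_0))$ be solenoidal, with $u_0=0$ on $S$ and $u_0=w_1e_3$ on $\{x_3=w_0\}$. If
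\[
\|u_0\|_{H^1}+\|w_0\|_{H^4}+\|w_1\|_{H^4}\le\delta,
\]
then there are $F\in L^2((0,T)\times\Omega)$ and a strong solution of \eqref{nonlinear} with these initial data such that $[u(T),w(T),w_t(T)]=0$.
\end{theorem}

Let $H$ be the space of solenoidal fields in $\mathbf L^2(\cO)$ with zero normal trace. We write $\|\cdot\|$ for the norm of $L^2(\cO)$.

\begin{theorem}[\textbf{Normal boundary control in a rigid box}]\label{t:patch}
Let $\Sigma$ be a nonempty open subset of a face of $\cO$, and let $0<T\le1$. For every $u_0\in H$ there is $h\in C^\infty([0,T]\times\Sigma)$, compactly supported in $\Sigma$, of mean zero at each time, and vanishing to infinite order at $t=0$ and $t=T$, such that the solution of
\begin{equation}\label{stokes}
u_t-\Delta u+\nabla p=0,\quad \dive u=0,\qquad u|_{\partial\cO}=h_t\,\nu,\qquad u(0)=u_0
\end{equation}
satisfies $u(T)=0$. Moreover $\|h\|_{C^k}\le C_k\exp(CT^{-\kappa})\|u_0\|$ for every $k$, where $C$ and $\kappa$ depend only on $\cO$ and $\Sigma$.
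\end{theorem}

\begin{remarks}
\textbf{(i) (Geometry)} Some hypothesis on the cavity is necessary. In a cavity of revolution about the $x_3$-axis there are purely azimuthal Stokes eigenfunctions $\phi$ with zero pressure. Taking $(\phi,0)$ in \eqref{weak} shows that $(u(t),\phi)$ does not depend on $F$.

\textbf{(ii) (The control)} In Theorems \ref{t:main} and \ref{t:nonlinear} the force acts on the whole plate. We make no attempt to optimize $\kappa$.
\end{remarks}

\section{Observability from the wall pressure}

Let $\Pi$ be the orthogonal projection onto $H$, and let $A=-\Pi\Delta$ be the no-slip Stokes operator. Fix $0\le\chi\in C_c^\infty(\Sigma)$, equal to $1$ on a closed disc $D$. For $u\in\mathcal D(A)$ define the pressure $p[u]$ by
\[
-\Delta u+\nabla p[u]=Au,\qquad \textstyle\int_\Sigma\chi\,p[u]=0 .
\]
It is harmonic. Since $\cO$ is a convex polyhedron, we have by \cite{Dauge}
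\begin{equation}\label{H2}
\|u\|_{H^2(\cO)}+\|p[u]\|_{H^1(\cO)}\le C\|Au\| .
\end{equation}
For $\Lambda\ge1$, let $E_\Lambda$ be the complex span of the eigenfunctions of $A$ with eigenvalue at most $\Lambda$. By elliptic theory \cite[Chapter 6]{Morrey}, if $u\in E_\Lambda$ then $u$ and $p[u]$ extend analytically across each face. Moreover, on compact subsets $K$ of a face,
\begin{equation}\label{Ck}
\|p[u]\|_{C^k(K)}\le C_{k,K}\,\Lambda^{C_k}\|u\| .
\end{equation}

\begin{theorem}\label{t:obs}
There are $\eta\in(0,1/10]$ and $C,\Lambda_0>0$ such that, for $\Lambda\ge\Lambda_0$, $\tau=\Lambda^{-\eta}$ and $u\in E_\Lambda$,
\[
\|u\|^2\le\exp(C\Lambda^{1-\eta})\int_{\tau/3}^{2\tau/3}\!\!\int_D\big|p[e^{-tA}u]\big|^2 .
\]
\end{theorem}

\subsection{Preliminary step: analyticity along rays}

Let $x_0\in\partial\cO$, and write $B_R=\cO\cap\{|x-x_0|<R\}$. We need a local form of \eqref{H2}. Let $0<d\le1$, and let $(v,q)\in H^1\times L^2$ solve $-\Delta v+\nabla q=G\in L^2$, $\dive v=0$ in $B_{R+d}$, with $v=0$ on the part of the boundary lying in $\partial\cO$. Then $(v,q)\in H^2\times H^1$ in $B_R$, and
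\begin{equation}\label{loc}
d\|\nabla v\|_{L^2(B_R)}+d^2\|\nabla q\|_{L^2(B_R)}\le C_0\big(\|v\|_{L^2(B_{R+d})}+d^2\|G\|_{L^2(B_{R+d})}\big),
\end{equation}
with $C_0\ge1$ depending only on $\cO$.

To see this, cover $B_R$ with bounded overlap by cubes of side comparable to $d$, centered in $\overline\cO$. They meet $\cO$ in boxes of bounded aspect ratio. On each of these, Caccioppoli's inequality \cite{GM} bounds $\nabla v$ and $q$ minus its mean. Now multiply by a cutoff, correct the divergence with Bogovskii's operator, which maps mean-zero $H^1_0$ functions into $H_0^2$ \cite[Section III.3]{Galdi}, and apply \eqref{H2}.

\smallskip
Call $(x_0,R)$ \emph{conical} if $R\le1$ and every closed face which meets $\{|x-x_0|<R\}$ contains $x_0$. If $x_0$ lies on an edge, $\partial_s$ denotes differentiation along that edge. Let $d(x)$ be the minimum of $1$ and the distance from $x$ to the union of the edges.

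\begin{lemma}\label{l:analytic}
Let $(x_0,R)$ be conical, and let $e$ be a unit vector such that $x_0+te$ lies in a face for $0<t<R$. Let $l\ge0$, with $l=0$ unless $x_0$ lies on an edge. For $u\in E_\Lambda$ with $\|u\|\le1$, set $\varphi(t)=\partial_s^lp[u](x_0+te)$.

If $b\ge1$ and $0<t\le Re^{-b}/4$, then $z\mapsto\varphi(te^z)$ extends holomorphically to $|z|\le cb$, and
\[
|\varphi(te^z)|\le C^l\,l!\,e^{Cb\sqrt\Lambda}\,W,\qquad W=d(x_0+te)^{-C}.
\]
If $x_0$ lies on an edge and $e$ is orthogonal to it, one may take $W=t^{-1/4}$. The constants $c,C>0$ depend only on $\cO$ and $R$.
\end{lemma}

\begin{proof}
The fields $\partial_s$ and $X=(x-x_0)\cdot\nabla$ are tangent to $\partial\cO$ in $B_R$. They therefore map $H^2$ functions with zero trace to $H^1$ functions with zero trace, and \eqref{loc} may be iterated. All bounds below are uniform over the unit ball of $E_\Lambda$, which is invariant under $A/\Lambda$.

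\smallskip\noindent\emph{1. Translations.} Apply \eqref{loc} $l$ times with $d=R/(2l+2\sqrt\Lambda)$, so that $d^2\Lambda\le1$. Each application costs a factor $2C_0/d$. Since $(l+\sqrt\Lambda)^l\le l!\,e^{l+\sqrt\Lambda}$, the pair $v=\partial_s^lu$, $q=\partial_s^lp[u]$ satisfies
\[
\|v\|_{L^2(B_{R/2})}+\|q\|_{L^2(B_{R/2})}\le m:=C^l\,l!\,e^{C\sqrt\Lambda}.
\]

\noindent\emph{2. Dilations.} We have $\dive X^kv=0$ and
\begin{equation}\label{dil}
-\Delta X^kv+\nabla(X+1)^kq=(X+2)^k\partial_s^lAu .
\end{equation}
Given $n$, put $\delta=b/(n+1+b\sqrt\Lambda)$, $R_k=\frac R2e^{-k\delta}$ and $C_1=4C_0$. We claim that
\[
\|X^kv\|_{L^2(B_{R_k})}\le m(C_1/\delta)^k .
\]
Suppose this holds up to $k$. The gap $d=R_k-R_{k+1}$ lies between $\delta R_k/2$ and $\delta R_k$. Hence $d^2$ times the $L^2(B_{R_k})$ norm of the right side of \eqref{dil} is at most
\[
\delta^2e^{-2k\delta}\Lambda\,m\,(C_1/\delta+2)^k\le m(C_1/\delta)^k .
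\]
As $|x-x_0|\le R_k$, estimate \eqref{loc} gives the claim for $k+1$. It also bounds $\nabla X^kv$ and $\nabla(X+1)^kq$ in $B_{R_{k+1}}$. The latter bounds control $(X+1)^kq$ itself, by induction on $k$.

Since $(n+1)\delta\le b$, the $H^1(B_{Re^{-b}/2})$ norms of $X^nv$, $(X+1)^nq$ and $(X+2)^n\partial_s^lAu$ are therefore at most
\begin{equation}\label{Xn}
C\Lambda\,m\,e^{3b}(C_1/\delta)^{n+2}\le C^l\,l!\,e^{Cb\sqrt\Lambda}\,(C/b)^n\,n! .
\end{equation}
Here we used $(n+1+b\sqrt\Lambda)^{n+2}\le(n+2)!\,e^{n+1+b\sqrt\Lambda}$.

\smallskip\noindent\emph{3. Pointwise bounds.} Let $\psi=(X+1)^nq$. Apply the $H^3\times H^2$ estimate for \eqref{dil} in a half-ball centered at $x_0+te$, of radius comparable to $\min(d(x_0+te),Re^{-b})$. Since $H^2\subset C^0$, we find that $|\psi(x_0+te)|$ is at most $W$ times a bound of the form \eqref{Xn}.

If $x_0$ lies on an edge, then $\partial_s\psi=(X+2)^n\partial_sq$ also obeys a bound of the form \eqref{Xn}. Thus the restriction of $\psi$ to the plane through $x_0$ orthogonal to the edge is bounded in $H^1$. Its trace on the orthogonal ray is then bounded in $L^4(0,Re^{-b}/4)$. Sobolev's inequality on $(t/2,t)$ gives
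\[
|\psi(x_0+te)|\le Ct^{-1/4}\big(\|\psi\|_{L^4}+\|X\psi\|_{L^4}\big).
\]

Finally, $\psi(x_0+te)$ is the $n$th derivative of $e^z\varphi(te^z)$ at $z=0$. Summing the Taylor series proves the lemma.
\end{proof}

\subsection{The pressure on two adjacent faces}

Let $x_0$ lie on the edge shared by faces $\Gamma$ and $\Gamma'$, with $(x_0,R)$ conical. Use coordinates $(x,y,s)$ centered at $x_0$, in which locally
\[
\cO=\{x>0,\ y>0\},\qquad\Gamma=\{y=0\},\qquad\Gamma'=\{x=0\}.
\]
For $u\in E_\Lambda$ with $\|u\|\le1$, set
\[
f_{jl}(x)=\partial_s^{2l}p[A^ju](x,0,0),\qquad g_{jl}(y)=\partial_s^{2l}p[A^ju](0,y,0).
\]
Apply Lemma~\ref{l:analytic} with a fixed $b$ such that $cb\ge5$, and note that $\Lambda^j\le(2j)!\,e^{\sqrt\Lambda}$. These functions are then holomorphic on a fixed sector $0<|z|\le R_*$, $|\arg z|\le4$ of the Riemann surface of the logarithm, where
\begin{equation}\label{apriori}
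|f_{jl}(z)|+|g_{jl}(z)|\le e^{C\sqrt\Lambda}\,C^{j+l}(2j+2l)!\,|z|^{-1/4}.
\end{equation}
For such a function $f$, and $|\arg y|\le2$, define
\begin{equation}\label{mean}
f^\sharp(y)=\frac{f(iy)+f(-iy)}2,\qquad \cM f(y)=\int_0^1f^\sharp(ty)\,dt=\frac1{2iy}\int_{-iy}^{iy}f(z)\,dz .
\end{equation}
By Cauchy's theorem, the last integral may be taken along the circular arc through $y$. Note that $(y\cM f)'=f^\sharp$.

\begin{lemma}[\textbf{Edge identity}]\label{l:identity}
There are polynomials $\alpha_{j'l'}$ and $\beta_{j'l'}$, with $C^1[0,1]$ norms at most $C^{j'+l'}/(2j'+2l')!$, such that for all $j,l\ge0$
\begin{equation}\label{identity}
(g_{jl}-\cM f_{jl})(y)=\sum_{j'+l'\ge1}y^{2j'+2l'}\int_0^1\big[\alpha_{j'l'}(t)\,g_{j+j',l+l'}(ty)+\beta_{j'l'}(t)\,\cM f_{j+j',l+l'}(ty)\big]dt .
\end{equation}
This holds for $|\arg y|\le\pi/2$ and $0<|y|\le c$, with $c$ independent of $\Lambda$. It also holds with $f$ and $g$ interchanged.
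\end{lemma}

\begin{proof}
By linearity we may assume $Au=\mu u$ and $j=0$. We also take $l=0$, since the same argument applies to $\partial_s^{2l}u$. Write $p=p[u]$, and let $f,g$ be its traces on $\Gamma,\Gamma'$. Let $v$ be the $y$-component of $u$. By the no-slip condition and $\dive u=0$,
\begin{equation}\label{cauchy}
(\Delta+\mu)v=\partial_yp,\qquad v=\partial_yv=0\ \text{ on }\Gamma,\qquad v=0\ \text{ on }\Gamma'.
\end{equation}

\noindent\emph{1. A formula for the normal velocity.} We use a Bessel kernel of the classical Riemann type (cf.\ \cite{Vekua}). Put
\[
Q(z)=\sum_{k\ge0}\frac{(-z/4)^k}{k!\,(k+1)!},\qquad Q_\mu(y,t)=Q\big(\mu(y^2-t^2)\big),\qquad K=\frac{y+t}4\,Q_\mu .
\]
Termwise differentiation gives $K_{yy}-K_{tt}+\mu K=0$. Also $K(y,y)=y/2$ and $K(y,-y)=0$. If $\psi$ is harmonic near a point of $\Gamma$, two integrations by parts therefore give
\[
(\Delta+\mu)\int_{-y}^yK(y,t)\,\psi(x,t,s)\,dt=\psi(x,y,s).
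\]
The integral has zero Cauchy data on $y=0$. Take $\psi=\partial_yp$. By uniqueness in the analytic Cauchy problem, the integral equals $v$ near $\Gamma$.

Let $p_+$ be the even part of $p$ in $y$. Splitting $p$ into its even and odd parts, we get
\[
2v=y\int_0^yQ_\mu\,\partial_tp\,dt-\int_0^y(y-t)\,Q_\mu\,\partial_tp_+\,dt .
\]
Integrate by parts. The terms at $t=0$ cancel, and we obtain
\begin{equation}\label{vformula}
2v=y\Big(p-\int_0^y\partial_tQ_\mu\;p\,dt\Big)-\int_0^yG_0(y,t)\,p_+\,dt,\qquad G_0=-\partial_t\big[(y-t)Q_\mu\big].
\end{equation}

\noindent\emph{2. Passage to the adjacent face.} The function $p_+$ is harmonic, with Cauchy data $(f,0)$ on $\Gamma$. Set $\gamma=\partial_s^2$ and $\tilde f(x,t)=\frac12[f(x+it)+f(x-it)]$. Riemann's formula for this Cauchy problem reads
\[
p_+(x,t)=\tilde f(x,t)-\frac t2\int_0^t\gamma\,Q_\gamma(t,t')\,\tilde f(x,t')\,dt' .
\]
By \eqref{apriori}, the power series in $\gamma$ converges at $s=0$ for $0<x\le c$ and $0\le t\le c$, and its sum is analytic in $t$. With $p_+$ so defined, \eqref{vformula} extends by analyticity in $y$ to $0<x,y\le c$.

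Let $x\to0$. Then $v\to0$ by \eqref{cauchy}. Next, $p(x,\cdot,0)\to g$ pointwise and in $L^2$, because $p(\cdot,\cdot,0)\in H^1$ by the proof of Lemma~\ref{l:analytic}. Finally, $\tilde f\to f^\sharp$ together with its $s$-derivatives, with the integrable majorant supplied by \eqref{apriori}. Hence
\[
g(y)-\int_0^y\partial_tQ_\mu\;g(t)\,dt=\frac1y\int_0^yG(y,t)\,f^\sharp(t)\,dt,
\]
where
\[
G(y,t)=G_0(y,t)-\frac\gamma2\int_t^yG_0(y,t')\,t'\,Q_\gamma(t',t)\,dt' .
\]
Since $G(y,y)=1$ and $f^\sharp=(t\cM f)'$, it follows that
\[
g-\cM f=\int_0^y\partial_tQ_\mu\;g\,dt-\frac1y\int_0^yt\,\partial_tG\;\cM f\,dt .
\]

\noindent\emph{3. The coefficients.} Replace $t$ by $ty$. The two kernels become entire functions of $(\mu y^2,\gamma y^2,t)$, and they vanish when $\mu=\gamma=0$. For complex $|t|\le2$ they are bounded by $C\exp(C|\mu y^2|^{1/2}+C|\gamma y^2|^{1/2})$. Expanding in the first two variables and using Cauchy's inequalities gives \eqref{identity} for real $y$, with the stated bounds. Both sides are holomorphic in $y$ by \eqref{apriori}, so the identity extends to the sector.
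\end{proof}

To leading order, then, $g=\cM f$ and $f=\cM g$. The next lemma shows that this system is controlled by data on an arc away from the edge. Let $\cM$ and $\sharp$ be as in \eqref{mean}, and put
\[
\tn{\varphi}_r=\sum_{\theta\in\{0,\pm\pi/2\}}\|\varphi(re^{i\theta}\,\cdot)\|_{L^2(0,1)} .
\]

\begin{lemma}\label{l:mellin}
Let $\varphi$ be holomorphic near $\{0<|z|\le1,\ |\arg z|\le\pi/2\}$, with $\varphi=O(|z|^{-1/4})$ there. Suppose that $|\varphi|+|\varphi'|\le\epsilon$ on the arc $|z|=1$. Then, for either sign,
\[
\tn{\varphi}_1\le C\big(\epsilon+\|(z\varphi)'\mp\varphi^\sharp\|_{L^2(0,1)}\big).
\]
\end{lemma}

\begin{proof}
Assume that $E=(z\varphi)'\mp\varphi^\sharp$ belongs to $L^2(0,1)$. For $\sigma=\frac12+i\xi$, let $\Phi_0,\Phi_+,\Phi_-$ be the Mellin transforms $\int_0^1\varphi(e^{i\theta}t)t^{\sigma-1}dt$ for $\theta=0,\frac\pi2,-\frac\pi2$. Let $\widehat E$ be the transform of $E$. By symmetry it suffices to consider $\xi\ge0$.

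Set $q=e^{i\pi\sigma/2}$, so that $|q|=e^{-\pi\xi/2}$. Cauchy's theorem gives
\[
\Phi_0=q\Phi_+-b_+,\qquad\Phi_-=q(\Phi_0+b_-),\qquad b_\pm=i\int_0^{\pm\pi/2}\varphi(e^{i\theta})e^{i\theta\sigma}d\theta .
\]
Both $b_+$ and $qb_-$ are $O(\epsilon/|\sigma|)$. An integration by parts shows that $\varphi(1)+(\sigma-1)b_+$ is $O(\epsilon/|\sigma|)$ as well. Consequently
\begin{align*}
\widehat E&=\varphi(1)-(\sigma-1)\Phi_0\mp\tfrac12(\Phi_++\Phi_-)\\
&=-q\big[\sigma-1\pm\cos(\pi\sigma/2)\big]\Phi_++O(\epsilon/|\sigma|).
\end{align*}
The real part of the bracket has modulus at least
\[
\frac1{\sqrt2}\cosh\frac{\pi\xi}2-\frac12\ \ge\ \frac{\sqrt2-1}{4|q|}.
\]
Therefore $|\Phi_+|+|\Phi_0|+|\Phi_-|\le C(|\widehat E|+\epsilon/|\sigma|)$, and Plancherel's theorem finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:obs}}

Let $0<\eta\le1/10$, let $\Lambda$ be large, and set
\[
\tau=\Lambda^{-\eta},\qquad L=\Lambda^{2\eta},\qquad r=\Lambda^{-3},\qquad N=\lceil\Lambda\rceil .
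\]
Suppose that $u\in E_\Lambda$, $\|u\|=1$, and that the integral in Theorem~\ref{t:obs} is at most $\exp(-C_*\Lambda^{1-\eta})$. We shall reach a contradiction when $C_*$ is large and $\eta$ is small. Introduce the family
\[
\cU=\{(rA)^je^{-itA}u:\ j\ge0,\ 0\le t\le\tau\}.
\]
It lies in the unit ball of $E_\Lambda$ and is invariant under $rA$.

We call a quantity \emph{small} if it is at most $\exp(-\Lambda^{1-C\eta})$ for large $\Lambda$, where $C$ depends only on $\cO$ and $D$, and in particular not on $\eta$. We say that \emph{the pressure is small} on a set if $p[v]$ is small there, uniformly in $v\in\cU$. The constant $C$ will increase a number of times which depends only on $\cO$ and $D$. We fix $\eta$ so that its final value satisfies $C\eta\le1/4$.

\medskip\noindent\emph{Step 1. (The pressure is small on $D$)}
By \eqref{Ck}, the function $\Psi(t,x)=p[e^{-tA}u](x)$ has Lipschitz constant at most $\Lambda^C$ on $[0,\tau]\times D$. Interpolation with the $L^2$ bound gives
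\[
|\Psi|\le\Lambda^C\exp(-C_*\Lambda^{1-\eta}/5)\qquad\text{on }[\tau/3,2\tau/3]\times D .
\]
Also $\Psi$ is entire in $t$, with $|\Psi|\le\Lambda^C\exp(3\Lambda^{1-\eta})$ for $|t|\le3\tau$. If $C_*$ is large, the two-constants theorem yields $|\Psi|\le\exp(-\Lambda^{1-\eta})$ for $|t|\le2\tau$.

For $j\le N$ we have $j!(r/\tau)^j\le1$, so Cauchy's inequalities give the same bound for $p[(rA)^je^{-itA}u]$. For $j>N$ the bound follows from \eqref{Ck} and $r\Lambda=\Lambda^{-2}$.

\medskip\noindent\emph{Step 2. (Propagation along a ray)}
In the setting of Lemma~\ref{l:analytic}, with $R$ fixed, let
\[
\varphi(t)=r^l\partial_s^{2l}p[v](x_0+te),\qquad v\in\cU,\quad l\le N .
\]
Let $I=[t_1,R/12]$, where $t_1\ge e^{-L}$ and $d(x_0+te)\ge e^{-L}$ on $I$. We claim:

\begin{quote}
If $\varphi$ is small on some interval $[t_0,2t_0]\subset I$, then $\varphi(te^z)$ is small for all $t\in I$ and $|z|\le\frac c2\log\frac R{4t}$.
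\end{quote}

Indeed, regard $\varphi$ as a function of $b=\log(R/4t)$, which ranges over a subinterval of $[1,L]$. Since $r^lC^{2l}(2l)!\le1$, Lemma~\ref{l:analytic} bounds $\varphi$ by $\exp(CL\sqrt\Lambda)$ on each disc with center $b$ and radius $cb$.

Suppose $|\varphi|\le\epsilon$ on the given interval, whose length in the variable $b$ is $\log2$. The two-constants theorem passes from that interval to a disc of fixed radius. Then $O(\log L)$ applications of the three-circles theorem reach any of the discs with center $b$ and radius $cb/2$: first double the radius repeatedly, then move the center by a fixed factor at a time. Each application has a fixed H\"older exponent. Thus on all these discs
\[
|\varphi|\le\epsilon^{\theta}\exp(CL\sqrt\Lambda),\qquad\theta\ge L^{-C}=\Lambda^{-2C\eta}.
\]
As $L\sqrt\Lambda\le\Lambda^{7/10}$, the claim follows.

\medskip\noindent\emph{Step 3. (Propagation over a face)}
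Suppose that the pressure is small on a fixed disc in a face $\Gamma$. We show that it is small on
\[
\Gamma_L=\{x\in\Gamma:d(x)\ge e^{-L}\}.
\]

First take $x_0\in\Gamma$. Step 2 passes from the disc of radius $R/24$ about $x_0$ to the disc of radius $R/12$. A finite chain of such discs covers any fixed compact subset of $\Gamma$.

Next fix $R_1\le\min(1,a_1,a_2,a_3)/4$, a conical radius for all vertices. Apply Step 2, with $R=R_1/200$, to the rays orthogonal to the edges which start at distance at least $R_1/100$ from the vertices. Together with a fixed compact set, these rays cover all points of $\Gamma_L$ at distance at least $R_1/48$ from the vertices.

Every remaining point of $\Gamma_L$ lies on a ray from a vertex, along which $d$ increases. The portion $R_1/48\le t\le R_1/24$ of that ray has just been covered, and Step 2 applies once more.

\medskip\noindent\emph{Step 4. (Propagation across an edge)}
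Suppose that the pressure is small on $\Gamma_L$, and let $\Gamma'$ be an adjacent face. Let $x_0$ lie in the middle third of the common edge, with a fixed conical radius $R\le R_1$. Take $v\in\cU$, and form $f_{jl}$ and $g_{jl}$ from $v$.

For $x\in[R/48,R/24]$, apply Step 2 to a ray in $\Gamma$ parallel to the edge. It shows that $s\mapsto p[(rA)^jv](x,0,s)$ is small on a complex disc of fixed radius about $0$. By Cauchy's inequalities, $r^{j+l}f_{jl}$ is small on $[R/48,R/24]$ for $j+l\le N$.

Now apply Step 2 to the ray orthogonal to the edge. It shows that $r^{j+l}f_{jl}(re^z)$ is small for $|z|\le5$. By the arc integral in \eqref{mean}, there is then a small $\epsilon$ such that
\begin{equation}\label{arc}
|\varphi|+r|\varphi'|\le\epsilon\qquad\text{for }|z|=r,\ |\arg z|\le\pi/2,
\end{equation}
both for $\varphi=r^{j+l}f_{jl}$ and for $\varphi=r^{j+l}\cM f_{jl}$, whenever $j+l\le N$.

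Define
\[
Z_n=r^n\max_{j+l=n}\big(\tn{f_{jl}}_r+\tn{g_{jl}}_r+\tn{\cM f_{jl}}_r\big),\qquad
Y_n=\sum_{k\ge1}\frac{(Cr)^k}{(2k)!}\,Z_{n+k}.
\]
The operator $\varphi\mapsto\int_0^1\alpha(t)\varphi(t\,\cdot)\,dt$ has norm at most $2\|\alpha\|_\infty$ on $L^2(0,1)$, by Minkowski's inequality. Its composition with $y\partial_y$ has norm at most $C\|\alpha\|_{C^1}$, because
\[
y\partial_y\int_0^1\alpha(t)\varphi(ty)\,dt=\alpha(1)\varphi(y)-\int_0^1(t\alpha)'\varphi(ty)\,dt .
\]
The first bound also gives $\|\cM g_{jl}(r\,\cdot)\|_{L^2(0,1)}\le\tn{g_{jl}}_r$.

Fix $j+l=n\le N$, and abbreviate $f=r^nf_{jl}$, $g=r^ng_{jl}$, $m=\cM f$. Use \eqref{identity} on the three rays, and its counterpart with $f$ and $g$ interchanged on the real ray. This gives
\begin{equation}\label{errors}
\tn{g-m}_r+\big\|[z(f-\cM g)]'(r\,\cdot)\big\|_{L^2(0,1)}\le Y_n .
\end{equation}
Since $(zm)'=f^\sharp$ and $(z\cM g)'=g^\sharp$, we have
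\[
[z(f\pm m)]'\mp(f\pm m)^\sharp=[z(f-\cM g)]'+(g-m)^\sharp .
\]
Apply Lemma~\ref{l:mellin} to $(f\pm m)(r\,\cdot)$, using \eqref{arc} and \eqref{errors}. We obtain
\begin{equation}\label{Z}
Z_n\le C\epsilon+CY_n\qquad(n\le N).
\end{equation}

By \eqref{apriori}, $Z_{n+k}\le e^{C\sqrt\Lambda}(Cr)^{n+k}(2n)!\,(2k)!$. The terms of $Y_n$ with $n+k>N$ therefore sum to at most
\[
e^{C\sqrt\Lambda}\sum_{k>N-n}(CrN^2)^{n+k}\le e^{-\Lambda}.
\]
The other terms sum to at most $Cr\max_{n\le N}Z_n$. They are absorbed on taking the maximum over $n\le N$ in \eqref{Z}. Hence $Z_0\le C(\epsilon+e^{-\Lambda})$ is small.

By \eqref{apriori} and Cauchy's inequalities, $|g_{00}'|\le e^{C\sqrt\Lambda}$ on $[r/2,r]$. Interpolation with the bound for $Z_0$ shows that $g_{00}$ is small pointwise on this interval. By Step 2 it is small on $[r/2,R/12]$. Letting $x_0$ and $v$ vary, we find that the pressure is small on a fixed disc in $\Gamma'$.

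\medskip\noindent\emph{Step 5. (The pressure in the cavity)}
By Steps 1, 3 and 4, the pressure is small on $\Gamma_L$ for all six faces. The rest of $\partial\cO$ has area $O(e^{-L})$, and $\|p[v]\|_{L^4(\partial\cO)}\le C\Lambda$ by \eqref{H2}. A harmonic function $p\in H^1(\cO)$ satisfies $\|p\|\le C\|p\|_{L^2(\partial\cO)}$, by duality with the $H^2$ estimate for the Dirichlet Laplacian. Therefore
\begin{equation}\label{upper}
\epsilon_1:=\sup_{0\le t\le\tau}\|p[e^{-itA}u]\|\le C\exp(-\Lambda^{3/4})+C\Lambda\exp(-\Lambda^{2\eta}/4).
\end{equation}

\medskip\noindent\emph{Step 6. (A lower bound for the pressure)}
We use the following known estimate for the one-dimensional Schr\"odinger equation \cite{SAI,Miller}: for fixed $a>0$, all $0<\tau\le1$ and all finite sequences $(z_n)_{n\ge1}$,
\begin{equation}\label{window}
\sum|z_n|^2\le Ce^{C/\tau}\int_0^\tau\Big|\sum z_ne^{-i(n\pi/a)^2t}\Big|^2dt .
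\end{equation}

The first component of $U(t)=e^{-itA}u$ satisfies $iU^1_t=-\Delta U^1+\partial_1p[U]$ and vanishes on $\partial\cO$. Let $c_n(t)$, $n\in\mathbb N^3$, be its coefficients in the orthonormal basis of products of sines, with wave numbers $k_i=n_i\pi/a_i$. Duhamel's formula and Bessel's inequality give, for $0\le t\le\tau$,
\[
c_n(t)=e^{-i|k|^2t}\big(c_n(0)+d_n(t)\big),\qquad\sum_nk_1^{-2}|d_n(t)|^2\le\epsilon_1^2 .
\]
Moreover $\sum_nk_1^4|c_n(t)|^2\le C\Lambda^2$ by \eqref{H2}.

Since $\dive U=0$, we have $\partial_1U^1=0$ on $x_1=0$. That is, $\sum_{n_1}k_1c_n(t)=0$ for each $(n_2,n_3)$. Split this sum at an integer $M$ and use the Cauchy-Schwarz inequality:
\[
\sum_{n_2,n_3}\Big|\sum_{n_1\le M}k_1c_n(0)e^{-ik_1^2t}\Big|^2\le C\big(M^{-1}\Lambda^2+M^5\epsilon_1^2\big).
\]
Now \eqref{window} bounds the coefficients $c_n(0)$ with $n_1\le M$. The others contribute at most $CM^{-4}\Lambda^2$ to $\|u^1\|^2$. Treating $u^2$ and $u^3$ in the same way, we get
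\[
1=\|u\|^2\le Ce^{C/\tau}\big(M^{-1}\Lambda^2+M^5\epsilon_1^2\big).
\]
Choose $M=\lceil2Ce^{C/\tau}\Lambda^2\rceil$. Then $\epsilon_1\ge\Lambda^{-5}\exp(-C\Lambda^\eta)$, which contradicts \eqref{upper} for large $\Lambda$. \qed

\section{Null controllability}

We shall need a lifting of boundary data. Let $\mathfrak B$ be Bogovskii's right inverse of the divergence on the rectangle $\Omega$ \cite[Section III.3]{Galdi}. Let $\vartheta(x_3)$ be smooth, equal to $1$ near $0$ and to $0$ near $-a_3$. For $w$ of mean zero, put
\[
\cL w=(-\vartheta'\,\mathfrak Bw,\ \vartheta w).
\]
This field is solenoidal. The map $\cL$ is bounded from $L^2(\Omega)$ to $\mathbf L^2(\cO)$ and from $H^2_0(\Omega)$ to $\mathbf H^2(\cO)$. In the latter case $\cL w$ has trace $\mathbf 1_\Omega we_3$. The same construction applies to any face.

The solution of \eqref{stokes} is $u=\cL h_t+z$, where $z_t+Az=-\Pi(\partial_t-\Delta)\cL h_t$ and $z(0)=u_0$. If $u_0\in\mathcal D(A^{1/2})=H\cap\mathbf H^1_0(\cO)$, then \eqref{H2} gives the usual maximal regularity:
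\[
u\in L^2(\mathbf H^2)\cap H^1(\mathbf L^2)\cap C(\mathbf H^1),\qquad p\in L^2(H^1).
\]
The constants are uniform on time intervals of length at most $1$.

\subsection{Proof of Theorem~\ref{t:patch}}

\noindent\emph{Step 1. (Control of the low frequencies)}
Let $\Lambda\ge\Lambda_0$ and $\tau=\Lambda^{-\eta}$, and work with real functions. Take $h\in C_c^\infty((0,\tau)\times\Sigma)$ of mean zero, and $\phi\in E_\Lambda$. Test \eqref{stokes} with $e^{-(\tau-t)A}\phi$. The normal derivative of this field is tangential on $\partial\cO$, so only its pressure contributes a boundary term. After an integration by parts in time,
\begin{equation}\label{dual}
(u(\tau),\phi)=(u_0,e^{-\tau A}\phi)-\int_0^\tau\!\!\int_\Sigma h\;p[Ae^{-(\tau-t)A}\phi].
\end{equation}

Fix $0\le\chi_0\in C_c^\infty(0,1)$, equal to $1$ on $[\frac13,\frac23]$. We look for a control of the form
\[
h=\chi_0(t/\tau)\,\chi\,p[Ae^{-(\tau-t)A}\psi],\qquad\psi\in E_\Lambda .
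\]
It has mean zero by the normalization of the pressure. By Theorem~\ref{t:obs}, the double integral in \eqref{dual} is then a symmetric form in $(\psi,\phi)$ with lower bound $\exp(-C\Lambda^{1-\eta})$. So $\psi$ can be chosen to make $u(\tau)\in H$ orthogonal to $E_\Lambda$. By \eqref{Ck} and the energy estimate,
\[
\|h\|_{C^k}\le C_k\exp(C\Lambda^{1-\eta})\|u_0\|,\qquad\|u(\tau)\|\le\exp(C\Lambda^{1-\eta})\|u_0\| .
\]

\noindent\emph{Step 2. (The Lebeau-Robbiano iteration)}
Let $\Lambda_j=2^jC_2T^{-2/\eta}$ for $j\ge1$. At stage $j$, apply Step 1 with $\Lambda=\Lambda_j$, and then let the flow evolve freely for a time $\Lambda_j^{-\eta/2}$. If $C_2$ is large, the total duration is less than $T$, and the states $u_j$ at the start of the stages satisfy
\[
\|u_{j+1}\|\le\exp\big(C\Lambda_j^{1-\eta}-\Lambda_j^{1-\eta/2}\big)\|u_j\|\le\exp\big(-\tfrac12\Lambda_j^{1-\eta/2}\big)\|u_j\| .
\]
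Hence $u_j\to0$, and the successive controls tend to zero in every $C^k$. Their concatenation, extended by zero, is smooth and steers $u_0$ to rest. It satisfies the stated bound with $\kappa=2/\eta$. \qed

\subsection{Proof of the main result, Theorem~\ref{t:main}}

We may assume $T\le1$.

\smallskip\noindent\emph{Step 1. (Stopping the plate)}
Let $[\bar u,\bar w]$ be the solution with the given data and $F=0$. Let $\theta(t)$ be smooth, equal to $1$ near $0$ and to $0$ for $t\ge T/3$, with $|\theta^{(k)}|\le CT^{-k}$ for $k\le2$. On $(0,T/2)$, solve
\[
v_t-\Delta v+\nabla q=-\theta'\bar u,\quad\dive v=0,\qquad v|_{\partial\cO}=\mathbf 1_\Omega\,\theta'\bar we_3,\qquad v(0)=0 .
\]
The lifting $\theta'\cL\bar w$ belongs to $L^2(\mathbf H^2)\cap H^1(\mathbf L^2)$, so $(v,q)$ has maximal regularity. Set
\[
u=\theta\bar u+v,\qquad w=\theta\bar w,\qquad F=P_\rho(2\theta'\bar w_t+\theta''\bar w)-q|_\Omega .
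\]
Then $u=w_te_3$ on $\Omega$. Green's formula for $v$, together with $\partial_3v^3=0$ on $\Omega$, shows that \eqref{weak} holds. At time $T/2$ the plate is flat and at rest, and $u(T/2)\in\mathcal D(A^{1/2})$. The norms of $u(T/2)$ in $\mathbf H^1$ and of $F$ in $L^2(V_\rho')$ are at most $CT^{-2}$ times the norm of the data.

\smallskip\noindent\emph{Step 2. (Stopping the fluid)}
Apply Theorem~\ref{t:patch} on $(T/2,T)$, with $\Sigma=\Omega$ and initial state $u(T/2)$. Put
\[
w=h,\qquad F=P_\rho h_{tt}+\Delta^2h-p|_\Omega .
\]
Then \eqref{model} holds, and $F\in L^2(L^2(\Omega))$ with the required bound. Since $h$ vanishes to infinite order at both ends of the interval, the two pieces match at $T/2$, and the whole state vanishes at $T$. \qed

\subsection{Proof of Theorem~\ref{t:nonlinear}}

Again let $T\le1$. We prescribe the motion of the plate, solve for the fluid, and then define $F$ by the plate equation.

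\smallskip\noindent\emph{Step 1. (The fluid under a prescribed motion)}
Work on a time interval of length at most $1$. Let $w$ have mean zero, with $|w|:=\|w\|_{C^2(H^4\cap H_0^2)}$ small. Put
\[
\Phi(x)=\big(x',\,x_3+(1+x_3/a_3)w(x')\big),\qquad v=(\det\nabla\Phi)(\nabla\Phi)^{-1}\,u\circ\Phi,\qquad q=p\circ\Phi .
\]
By the Piola identity, the fluid equations become
\[
v_t-\Delta v+\nabla q=\cN(w;v,q),\quad\dive v=0\ \text{ in }\cO,\qquad v|_{\partial\cO}=\mathbf 1_\Omega w_te_3 .
\]
Let $D^kw$ denote any spatial derivative of $w$ of order at most $k$. Then $\cN$ is a finite sum of terms of the forms
\begin{gather*}
D^1w\,(v_t,\nabla^2v,\nabla q),\qquad(w_t,D^2w)\,\nabla v,\qquad v\,\nabla v,\qquad D^2w\,v\,v,\\
\big(D^1w_t,\ D^3w,\ D^2w\,D^2w,\ w_t\,D^2w\big)\,v,
\end{gather*}
with coefficients smooth in $(x_3,w,\nabla w)$. Let $\|\cdot\|_*$ be the maximal regularity norm. Sobolev's embeddings give
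\[
\|\cN\|_{L^2(\mathbf L^2)}\le C\big(|w|+\|(v,q)\|_*\big)\|(v,q)\|_*,
\]
together with the corresponding Lipschitz bound in $(v,q)$.

By the contraction principle there is $\delta_0>0$ with the following property. For compatible data with $\|v_0\|_{H^1}+|w|\le\delta_0$, there is a solution such that
\begin{equation}\label{quadratic}
\|(v,q)\|_*\le C\big(\|v_0\|_{H^1}+|w|\big),\qquad\|v-v_{\rm lin}\|_{C(\mathbf H^1)}\le C\big(\|v_0\|_{H^1}+|w|\big)^2 .
\end{equation}
Here $v_{\rm lin}$ solves the same problem with $\cN=0$.

\smallskip\noindent\emph{Step 2. (Iteration)}
On $(0,T/2)$ take $w=\theta(t)(w_0+tw_1)$, with $\theta$ as above. At time $T/2$ the plate is flat and at rest. The fluid velocity $v_1$ then lies in $\mathcal D(A^{1/2})$, with $\|v_1\|_{H^1}\le C_T\delta$.

We continue with a quadratic iteration of the kind used in \cite{ACU}. Divide $(T/2,T)$ into consecutive intervals of lengths $3T/(\pi j)^2$, $j\ge1$. On the $j$th interval, let $w$ be the control $h$ which Theorem~\ref{t:patch} provides for $\Sigma=\Omega$ and the current state $v_j$. Then $v_{\rm lin}$ vanishes at the end of that interval.

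Write $m_j=\|v_j\|_{H^1}$ and $K_j=\exp(C_Tj^{2\kappa})$, with $C_T$ large. Then $m_j+|w|\le K_jm_j$. As long as $K_jm_j\le\delta_0$, estimate \eqref{quadratic} gives $m_{j+1}\le K_jm_j^2$. Since $B=\sum_j2^{-j}\log K_j$ is finite, induction yields
\[
m_j\le(e^Bm_1)^{2^{j-1}} .
\]
For $\delta$ small, we therefore have $K_jm_j\le\delta_0$ for all $j$, and $\sum_jK_jm_j<\infty$. The pieces join to give $(u,p,w)$ with the regularity of a strong solution, and the state vanishes at $T$. By the trace theorem, the force $F$ defined by the plate equation belongs to $L^2((0,T)\times\Omega)$. \qed

\section{The point and boundary control scenarios}

We return to the two actuators of \cite[Section 3]{AB1}. These are point forces $F=\sum_jg_j(t)\delta_{\xi_j}$, and a normal velocity on a patch $\Sigma\subset S$ with the plate left free. The adjoint dynamics differ from the direct ones only by the sign of the displacement. The dual observations are, respectively, the plate velocities at the points $\xi_j$ and the pressure on $\Sigma$. The pressure is observed modulo constants if the control has zero flux.

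\begin{proposition}\label{p:hautus}
Let $\cO$ be a box, $\rho\ge0$ and $\lambda\in\mathbb C$. Let $(u,p,w)\in\mathbf H^2(\cO)\times H^1(\cO)\times H^2_0(\Omega)$, with $\int_\Omega w=0$, satisfy
\[
\lambda u-\Delta u+\nabla p=0,\quad\dive u=0,\quad u|_{\partial\cO}=\mathbf 1_\Omega\lambda we_3,\quad\lambda^2P_\rho w+\Delta^2w=p|_\Omega .
\]
If $w=0$, or if $p$ is constant on a nonempty open subset of $S$, then $u=0$ and $w=0$.
\end{proposition}

\begin{proof}
If $w=0$, then $Au=-\lambda u$ and $p=0$ on $\Omega$. Theorem~\ref{t:obs}, with $\Sigma=\Omega$, gives $u=0$.

Suppose instead that $p$ equals a constant $p_0$ on an open subset of a rigid face $\Gamma$. By analyticity, $p=p_0$ on all of $\Gamma$. The derivation of \eqref{vformula} applies to $p-p_0$, with $\mu=-\lambda$ and $p_+=0$. The resulting identity extends analytically along every line normal to $\Gamma$.

On each adjacent face, including $\Omega$, the component of $u$ normal to $\Gamma$ vanishes. So the trace of $p-p_0$ on that face solves a homogeneous Volterra equation of the second kind, and is zero. Repeating the argument from a lateral face if necessary, we get $p=p_0$ on $\Omega$.

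Now test the plate equation with $\bar w$ and the fluid equation with $\bar u$. Since $w$ has mean zero,
\[
\lambda^2(w,w)_\rho+\|\Delta w\|_{L^2(\Omega)}^2=0,\qquad\lambda\|u\|^2+\|\nabla u\|^2=0 .
\]
If $w\ne0$, the first relation forces $\lambda\in i\mathbb R\setminus\{0\}$. The second then gives $u=0$, whence $\lambda w=0$, a contradiction. So $w=0$, and the first case applies.
\end{proof}

Thus, in a box, the Fattorini-Hautus condition holds for a normal control on any patch of the rigid wall. Also, every eigenvector is determined by its plate displacement, which is a continuous function. Hence, for any finite set of eigenvalues, the condition holds for finitely many suitably placed point forces. We do not claim null controllability of the coupled system with either of these two actuators.

\end{document}
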